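# A SHORT CONVERGENCE PROOF FOR THE EXTRAPOLATED SIMULTANEOUS SUBGRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality in the Euclidean space, governed by a strongly monotone and Lipschitz continuous operator, over the solution set of a consistent finite system of convex inequalities. A. Cegielski, *J. Nonlinear Convex Anal.* **15** (2014) 211–218, proved that the extrapolated simultaneous subgradient projection method is approximately shrinking and converges to the solution. He assumed that the descent steps are null and nonsummable, that the relaxation parameters stay away from 0 and 2, and that some longest subgradient step always has a weight bounded away from 0. We give a short self-contained proof under the same assumptions. Up to a given tolerance, the descent step can do harm only on a ball disjoint from the feasible set, and on this ball the projection step outweighs it. This yields one linear recursion for the error. The convergence proof needs no preliminary bound on the iterates, no subsequences and no auxiliary lemma on real sequences.

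2010 *Mathematics Subject Classification.* 47H05, 47H09, 47H10, 65K15.

*Key words and phrases.* Variational inequality problem, hybrid steepest descent method, subgradient projection, extrapolation, quasi-nonexpansive operator.

## 1. Introduction

Let $\langle\cdot,\cdot\rangle$ be an inner product on $\mathbb{R}^n$ with norm $\|\cdot\|$. Let $c_i:\mathbb{R}^n\to\mathbb{R}$, $i\in I:=\{1,\dots,m\}$, be convex functions for which

$$C:=\{x\in\mathbb{R}^n : c_i(x)\le 0 \text{ for all } i\in I\}$$

is nonempty. Given a strongly monotone and Lipschitz continuous operator $F:\mathbb{R}^n\to\mathbb{R}^n$, the problem $\mathrm{VIP}(F,C)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0\quad\text{for all } x\in C. \tag{1.1}$$

The hybrid steepest descent method of Yamada [16] solves it by the iteration

$$x^{k+1}=T_kx^k-\lambda_kFT_kx^k,$$

in which simple operators $T_k$ take the place of the metric projection onto $C$. Yamada and Ogura [17] extended the method to certain quasi-nonexpansive operators. Cegielski [4] chose for $T_k$ the relaxed extrapolated simultaneous subgradient projections of Dos Santos [6]. He proved that the resulting method is approximately shrinking and convergent under the conditions on the parameters recalled in Section 3 (see [4, Theorem 4.3]).

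The proof in [4] verifies the hypothesis of a general convergence theorem of Cegielski and Zalas [5, Theorem 12], which is also the basis of [7]. The verification uses further imported results: the boundedness of the iterates, the approximate shrinking of subgradient projections, an estimate for convex combinations of operators, and the bounded regularity of a family of convex sets.

The shortest other arguments known to us for theorems of this type (see, e.g., [1, 8, 12]) have three stages. One first bounds the iterates. One then passes to cluster points of a suitable subsequence and shows that they are feasible. Finally, since the error need not be monotone, one either combines a lemma of Xu [15] with the case distinction of Maingé [9], or applies a lemma which contains both, as in Saejung and Yotkaew [14] and He and Yang [8]. A lemma of this kind also appears in the recent study [2] of Halpern's iteration.

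In this article we prove Cegielski's theorem without any of these stages. We estimate both halves of the iteration at the point $x^{k+1}$ where they meet, and we measure the error by $a_k:=\|T_kx^k-x^*\|^2$. The descent step then contributes $\lambda_k$ times a fixed coercive quadratic function of $x^{k+1}$. After a tolerance is added, this function can be negative only on a closed ball which misses $C$. On that ball the projection step gains a fixed amount, whereas $\lambda_k\to0$. We obtain

$$(1+\mu\lambda_k)(a_{k+1}-\tau)\le a_k-\tau$$

for a constant $\mu>0$, every $\tau>0$ and all large $k$, and convergence follows by iterating this inequality.

The two one-step estimates which we use are essentially known, and we prove them in full. Letting a feasibility step pay for the error of a descent step is also a known idea: Nedić [10] uses it for convex minimization under a global error bound. Closest in spirit is Nurminski [11], who shows for a different method that a finite penalty constant suffices outside a given neighborhood of the solution, without Slater's condition. Our contribution is the comparison on a single ball, which gives an inequality valid on the whole space and so removes the three stages above.

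Section 2 contains notation and an estimate for the descent step. In Section 3 we define the method and estimate the projection step. The main result (Theorem 4.2) is proved in Section 4.

## 2. Preliminaries

We use two textbook facts without proof. First, a convex function $\mathbb{R}^n\to\mathbb{R}$ is continuous and has a subgradient at every point [13, Corollary 10.1.1 and Theorem 23.4]. Second, a variational inequality with a strongly monotone and Lipschitz continuous operator over a nonempty closed convex set has exactly one solution [18, Theorem 46.C].

### 2.1. The variational inequality and the descent step

From now on, $0<\eta\le\kappa$ are constants such that

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2\quad\text{and}\quad\|Fx-Fy\|\le\kappa\|x-y\|$$

for all $x,y\in\mathbb{R}^n$, and $x^*$ denotes the solution of $\mathrm{VIP}(F,C)$. The next lemma is a variant of the usual contraction estimate for $\mathrm{Id}-\lambda F$ (cf. [16]).

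**Lemma 2.1.** *Let $y,z\in\mathbb{R}^n$, $0\le\lambda\le\eta/\kappa^2$ and $x:=y-\lambda Fy$. Then*

$$\|y-z\|^2\ge(1+\lambda\eta)\|x-z\|^2+2\lambda\langle Fz,x-z\rangle .$$

*Proof.* Since $y-x=\lambda Fy$, we have

$$\|y-z\|^2=\|x-z\|^2+\|y-x\|^2+2\lambda\langle Fy,x-z\rangle .$$

Writing $Fy=(Fy-Fx)+(Fx-Fz)+Fz$, we get

$$\langle Fy,x-z\rangle\ge-\kappa\|y-x\|\,\|x-z\|+\eta\|x-z\|^2+\langle Fz,x-z\rangle .$$

It remains to note that

$$\|y-x\|^2-2\lambda\kappa\|y-x\|\,\|x-z\|\ge-\lambda^2\kappa^2\|x-z\|^2\ge-\lambda\eta\|x-z\|^2. \qquad\square$$

### 2.2. Subgradient projections

For $i\in I$ and $x\in\mathbb{R}^n$, let $g_i(x)$ be any subgradient of $c_i$ at $x$, i.e.,

$$\langle g_i(x),y-x\rangle\le c_i(y)-c_i(x)\quad\text{for all } y\in\mathbb{R}^n. \tag{2.1}$$

The choice may change from one iteration to the next, and no constant below depends on it. If $c_i(x)>0$ and $z\in C$, then (2.1) gives

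$$\langle g_i(x),x-z\rangle\ge c_i(x)>0, \tag{2.2}$$

so $g_i(x)\neq0$. The *subgradient projection* relative to $c_i$ maps $x$ to $x+u_i(x)$, where

$$u_i(x):=\begin{cases}-\dfrac{c_i(x)}{\|g_i(x)\|^2}\,g_i(x)&\text{if } c_i(x)>0,\\[2mm] 0&\text{otherwise.}\end{cases}$$

Multiplying (2.2) by $c_i(x)/\|g_i(x)\|^2$, we obtain

$$\langle u_i(x),z-x\rangle\ge\|u_i(x)\|^2\quad\text{for all } z\in C. \tag{2.3}$$

This inequality is trivial if $c_i(x)\le0$.

## 3. Extrapolated simultaneous subgradient projection method

Fix $\delta,\varepsilon\in(0,1]$. For every $k\ge0$ let $\alpha_k\in[\varepsilon,2-\varepsilon]$, and let $\omega_i^k(x)\ge0$, $i\in I$, be weights with sum 1 such that, for all $x\notin C$,

$$\omega_j^k(x)\ge\delta\quad\text{for some } j \text{ with } \|u_j(x)\|=\max_{i\in I}\|u_i(x)\|. \tag{3.1}$$

Put

$$v_k(x):=\sum_{i\in I}\omega_i^k(x)u_i(x),\qquad s_k(x):=\sum_{i\in I}\omega_i^k(x)\|u_i(x)\|^2 .$$

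For $x\notin C$ and $z\in C$, (2.3) and (3.1) give

$$\langle v_k(x),z-x\rangle\ge s_k(x)\ge\delta\max_{i\in I}\|u_i(x)\|^2>0. \tag{3.2}$$

Thus the step size $\sigma_k(x):=s_k(x)/\|v_k(x)\|^2$ is well defined for $x\notin C$, and $\sigma_k(x)\ge1$ because $\|\cdot\|^2$ is convex. Define

$$T_kx:=\begin{cases}x+\alpha_k\sigma_k(x)v_k(x)&\text{if } x\notin C,\\ x&\text{if } x\in C.\end{cases} \tag{3.3}$$

The *extrapolated simultaneous subgradient projection* (ESSP) method starts from any $x^0\in\mathbb{R}^n$ and sets

$$x^{k+1}=T_kx^k-\lambda_kFT_kx^k, \tag{3.4}$$

where

$$\lambda_k\ge0,\qquad\lim_k\lambda_k=0,\qquad\sum_{k=0}^\infty\lambda_k=+\infty. \tag{3.5}$$

**Remark 3.1.** This is the method of [4, (3.1)–(3.4)], without the restriction $\lambda_k\le2\eta/\kappa^2$. Two formulas in [4] are misprinted.

(a) The operator displayed there as $T_wx=\sigma_w(x)Ux$ should read $T_wx=x+\sigma_w(x)(Ux-x)$. This is the form used in the proofs of [4].

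(b) In [4, (3.5)], which restates [4, (3.2)], the leading term $x^k$ should be $T_kx^k$. With the printed formula, the data $n=m=1$, $c_1(x)=1-x$, $F=\mathrm{Id}$, $\alpha_k=1$ and $x^0=0$ would give $x^k\to-\infty$.

Part (i) of the next proposition is known (see [3, Theorem 4.9.1]). Part (ii) comes from the local boundedness of subgradients.

**Proposition 3.2.** *Let $T_k$ be given by (3.3) and let $\rho:=\varepsilon/2$.*

(i) *For all $k\ge0$, $x\in\mathbb{R}^n$ and $z\in C$,*

$$\|T_kx-z\|^2\le\|x-z\|^2-\rho\|T_kx-x\|^2 .$$

(ii) *For every compact set $K$ disjoint from $C$ there is $\gamma>0$ such that $\rho\|T_kx-x\|^2\ge\gamma$ for all $k\ge0$ and $x\in K$.*

*Proof.* We may assume that $x\notin C$ and $K\ne\emptyset$. Put $h:=T_kx-x$. By the definition of $\sigma_k$,

$$\|h\|^2=\alpha_k^2\sigma_k(x)s_k(x). \tag{3.6}$$

(i) By (3.2) and (3.6), $\langle h,z-x\rangle\ge\alpha_k\sigma_k(x)s_k(x)=\|h\|^2/\alpha_k$. Hence

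$$\|T_kx-z\|^2=\|x-z\|^2-2\langle h,z-x\rangle+\|h\|^2\le\|x-z\|^2-\frac{2-\alpha_k}{\alpha_k}\|h\|^2,$$

and $(2-\alpha_k)/\alpha_k\ge\rho$.

(ii) The function $c:=\max_{i\in I}c_i$ is continuous, and it is positive on $K$. Therefore the numbers

$$b:=\min_{y\in K}c(y)\quad\text{and}\quad L:=\max_{d(y,K)\le1}c(y)$$

are positive and finite. For $x\in K$ choose $i$ with $c_i(x)=c(x)$ and write $g:=g_i(x)$. Inequality (2.1) with $y=x+g/\|g\|$ gives $\|g\|\le L$, so $\|u_i(x)\|=c(x)/\|g\|\ge b/L$. Now (3.6) and (3.2) yield $\|h\|^2\ge\varepsilon^2\delta b^2/L^2$, and we take $\gamma:=\rho\varepsilon^2\delta b^2/L^2$. $\square$

In the terminology of [4], each $T_k$ is thus $\rho$-strongly quasi-nonexpansive, with fixed point set $C$.

## 4. Convergence results

We state [4, Definition 4.1] with the constant $\rho=\varepsilon/2$, which is the one used in the proof of [4, Theorem 4.3].

**Definition 4.1.** Method (3.4) is called *approximately shrinking* with respect to $C$ if to every $\theta>0$ there correspond $\gamma>0$ and $k_0\ge0$ such that

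$$\rho\|T_kx^k-x^k\|^2<\gamma\ \Longrightarrow\ d(x^k,C)<\theta\qquad\text{for all } k\ge k_0. \tag{4.1}$$

Clearly, (4.1) remains true if $\rho$ is replaced by larger constants, such as $\rho_k=(2-\alpha_k)/\alpha_k$.

**Theorem 4.2** (Cegielski [4, Theorem 4.3]). *Let $c_i:\mathbb{R}^n\to\mathbb{R}$, $i\in I$, be convex with $C\neq\emptyset$, and let $F$ be strongly monotone and Lipschitz continuous. Suppose that $\alpha_k\in[\varepsilon,2-\varepsilon]$ and that (3.1) and (3.5) hold. Then every sequence generated by the ESSP method (3.4) converges to the unique solution $x^*$ of $\mathrm{VIP}(F,C)$, and the method is approximately shrinking with respect to $C$.*

*Proof.* Put $\mu:=\eta/2$, fix $\tau>0$ and define

$$q(x):=\mu\|x-x^*\|^2+2\langle Fx^*,x-x^*\rangle+\mu\tau .$$

Completing the square shows that $q\ge-\|Fx^*\|^2/\mu$ and that $K:=\{x: q(x)\le0\}$ is a closed ball or is empty. By (1.1), $q>0$ on $C$, so $K\cap C=\emptyset$. Take $\gamma$ for this $K$ from Proposition 3.2(ii). Choose $k_0$ such that $\lambda_k\|Fx^*\|^2/\mu\le\gamma$ and $\lambda_k\le\eta/\kappa^2$ for all $k\ge k_0$. Then

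$$\lambda_kq(x)+\rho\|T_{k+1}x-x\|^2\ge0\qquad\text{for all } x\in\mathbb{R}^n \text{ and } k\ge k_0. \tag{4.2}$$

Indeed, outside $K$ both terms are nonnegative, while on $K$ the first is at least $-\gamma$ and the second is at least $\gamma$.

Let $y^k:=T_kx^k$ and $a_k:=\|y^k-x^*\|^2$. For $k\ge k_0$ write $x:=x^{k+1}=y^k-\lambda_kFy^k$, so that $T_{k+1}x=y^{k+1}$. We apply Lemma 2.1 and Proposition 3.2(i), both with $z=x^*$, and then (4.2):

$$\begin{aligned}
a_k&\ge(1+\mu\lambda_k)\|x-x^*\|^2+\lambda_kq(x)-\mu\lambda_k\tau\\
&\ge(1+\mu\lambda_k)a_{k+1}+\rho\|T_{k+1}x-x\|^2+\lambda_kq(x)-\mu\lambda_k\tau\\
&\ge(1+\mu\lambda_k)a_{k+1}-\mu\lambda_k\tau .
\end{aligned}$$

In other words, $(1+\mu\lambda_k)(a_{k+1}-\tau)\le a_k-\tau$, and therefore

$$a_{k+1}-\tau\le\frac{a_{k_0}-\tau}{\prod_{j=k_0}^{k}(1+\mu\lambda_j)} .$$

The product is at least $\mu\sum_{j=k_0}^k\lambda_j$, which tends to $+\infty$. Hence $\limsup_ka_k\le\tau$. As $\tau>0$ was arbitrary, $y^k\to x^*$, and so $x^{k+1}=y^k-\lambda_kFy^k\to x^*$.

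Finally, let $\theta>0$ and $R:=\sup_k\|x^k\|$, which is finite because the sequence converges. Proposition 3.2(ii), applied to the compact set $\{x:\|x\|\le R,\ d(x,C)\ge\theta\}$, gives (4.1), even with $k_0=0$. $\square$

**Remark 4.3.** The brevity of the convergence proof is not due to the finite dimension. It uses Proposition 3.2(ii) only for closed balls $K$, and there compactness serves only to ensure $b>0$ and $L<\infty$. Suppose that $\mathbb{R}^n$ is replaced by a real Hilbert space and that the convex functions $c_i$ are bounded above on bounded sets. Then they are continuous and subdifferentiable, and $L<\infty$ if it is defined as a supremum. Moreover, $b>0$, because $c$ is weakly lower semicontinuous and $K$ is weakly compact. The same proof therefore gives $x^k\to x^*$ in norm. For related results in Hilbert spaces see [1, 5, 7, 8].
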